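# The Optimal Mixture Weight for Meta Label Correction in Noisy Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta label correction (MLC) uses a small clean set to learn how to relabel a large noisy one. The recent EBOMLC method mixes into the upper loss, with weight $1-\rho$, the output of a meta model that has been shown the clean label. We ask which classifier this objective defines and which $\rho$ is best. For main models that average labels locally, we show that its minimizers are the equilibria of a Fisher market in which true classes buy noisy labels. We deduce that $\rho$ should match the rate at which the main model memorizes wrong labels. With a simple estimate of this rate, the error is within a constant factor of an oracle that chooses locally between uncorrected training and the frozen features, up to an $O(1/M)$ term for $M$ clean examples. For independent noise we find the exact asymptotic worst-case ratio to this oracle. It equals one on an explicit interval of weights, and it is exponentially large for standard MLC. Under uniform noise above one half, no weight prevents a collapse.

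## I. Introduction

A flexible classifier trained on noisy labels reproduces some of their errors. MLC [2] addresses this with a meta model, which reads frozen features and a noisy label and returns a corrected label. The main model is fitted to the corrected labels, and its loss on a clean set determines the meta model.

Nguyen and Ta [1] replace this clean loss by a *mixture upper loss*. It scores a combination of the main prediction, with weight $\rho$, and the meta prediction, with weight $1-\rho$. The meta model receives the very label on which it is scored, so copying its input earns full credit. Even so, $\rho=0.2$ works much better in their experiments than large weights do. They attribute this to reduced overfitting, suggest that the best weight depends on the ratio of clean to noisy samples, and leave its estimation open. Their theory establishes stationarity in the main parameters and does not describe the resulting classifier.

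In this work, we study that classifier when the main model is a local average of its training labels. The mixture then matters even with unlimited clean data. Standard MLC overwrites correct labels of locally rare classes in order to gain confidence on common ones. The copying term limits this damage, and $\rho$ is the exchange rate between damaging a correct label and leaving a wrong one in place.

We prove three results. The first is a finite-sample oracle inequality, which allows instance-dependent noise and gives an estimator of $\rho$. The second determines the worst-case performance of every weight, with the exact asymptotic constant for small weights. The third shows that the objective can fail almost completely under heavy uniform noise, although uncorrected training is perfect there.

## II. Related Works

Most theory for bilevel methods under label noise concerns optimization. Stationarity guarantees are known for sample reweighting [3] and for EBOMLC [1]. Zhang et al. [4] show that meta reweighting in wide networks separates clean from noisy examples during part of training, assuming that the kernel separates the classes. For label correction, Lin et al. [5] show that an optimized convex combination of corrected and original labels does not increase the risk being optimized. Section IV shows that minimizing a clean surrogate risk can still increase classification error greatly. We know of no earlier bound on the classification error of minimizers of the MLC or EBOMLC objective.

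The closest statistical setting is that of Reeve, Cannings and Samworth [6]. They use target data to calibrate a nearest-neighbor rule on the cells of a tree, by empirical 0–1 risk minimization, and obtain minimax rates for two classes. We also combine cells with local averaging, but analyze the multiclass cross-entropy objective of [1], [2].

Several ingredients are classical. Mixing a prediction with the true label appears in [7]. The link between logarithmic objectives and market equilibria is due to Eisenberg and Gale [8], [9]. Lemma 2(a) uses the competitive optimality of logarithmic portfolios [10] and is analogous to the Cover–Hart bound [11]. Our contribution is the identification of label correction with such a market and the error bounds obtained from its prices.

## III. Background

### A. Learning with Noisy Labels Problem

Let $(X,Y)\sim P$, with $Y\in[K]$ and $K\ge2$. The noisy set $D'$ is arbitrary and is held fixed. The clean set $D$ consists of $M$ independent draws from $P$. We write $E$ for expectation under $P$, use hats for empirical quantities on $D$, and write $\mathbb E_D$ for expectation over $D$. Ties count as errors, so a predictor $f$ has error $P(f_Y\le\max_{k\ne Y}f_k)$. This is at most $P(f_Y\le1/2)$.

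### B. MLC with the Mixture Upper Loss

Let $h$ be the frozen feature map. Given a meta model $g$, the main model $f$ minimizes the cross-entropy to the corrected labels $g(h(x'),y')$ over $D'$. The meta model minimizes

$$
\mathcal F_\rho(g)=-\hat E\log\big[\rho f(X)_Y+(1-\rho)\,g(h(X),Y)_Y\big],\qquad 0<\rho\le1. \tag{1}
$$

The case $\rho=1$ is standard MLC. A *population minimizer* minimizes (1) with $E$ in place of $\hat E$. We write $\operatorname{err}(g)$ for the error of the main model induced by $g$.

### C. Local Averaging Models

We let $h$ take $H$ values, called *cells*. The meta model is unrestricted, so it consists of one row-stochastic matrix $g^c$ per cell. Its entry $g^c_{jy}$ is the share of noisy label $j$ assigned to class $y$.

The main model has a free probability vector on each leaf of a partition refining the cells, and each leaf contains a noisy example. Let $q(x)$ be the normalized histogram of noisy labels in the leaf of $x$. The lower problem has the exact solution

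$$
f(x)_y=\sum_j q_j(x)\,g^{h(x)}_{jy}. \tag{2}
$$

We use only (2). It also holds for nearest-neighbor and nonnegative kernel averages within cells, and for an unrestricted main model with unlimited noisy data. Uncorrected training gives $f=q$.

Let $Z=1-q_Y(X)$ be the local fraction of wrong labels, and define

$$
e_c=P(h=c,\ Z\ge1/2),\qquad b_c=\min_yP(h=c,\ Y\ne y),\qquad \mathrm{OPT}=\sum_c\min\{e_c,b_c\}.
$$

The quantity $e_c$ bounds the error of uncorrected training in cell $c$. It equals that error whenever at most one wrong label competes locally, as with two classes. The quantity $b_c$ is the error of the best classifier based on the frozen features alone.

## IV. Motivation

Take one cell and two classes, the rarer having probability $\pi$. Flip labels with probability $\varepsilon<1/2$ and supply unlimited clean and noisy data, so that $Z=\varepsilon$. Uncorrected training has zero error.

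The optimal meta model keeps the common label and keeps a share $s$ of the rare label, as one can check with Lemma 1 in the Appendix. It maximizes

$$
(1-\pi)\log(1-\rho\varepsilon s)+\pi\log\big((1-\rho\varepsilon)s\big),
$$

so $s=\min\{1,\pi/(\rho\varepsilon)\}$. On the rare class, the main model gives the truth probability $(1-\varepsilon)s$. It therefore misclassifies that entire class whenever

$$
\pi\le\frac{\rho\varepsilon}{2(1-\varepsilon)}.
$$

At 40% noise, standard MLC can raise the error from $0$ to $1/3$. With $\rho=0.2$, the threshold falls to $1/15$.

This example favors $\rho\to0$ because the main model averages away all the noise. If it memorizes some wrong labels, a very small weight also prevents useful corrections. The best weight must balance the two effects.

## V. Method

### A. Label Correction as a Fisher Market

Problem (1) separates over cells, so we drop the superscript $c$. Put

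$$
u_j=\rho q_j+(1-\rho)\mathbf 1\{j=Y\},\qquad m=\sum_ju_jg_{jY}.
$$

Then $u$ is a probability vector and $\mathcal F_\rho=-\hat E\log m$. This is an Eisenberg–Gale program. The buyers are the true classes, their budgets are their frequencies in the cell, and each noisy label is one unit of a divisible good. At equilibrium, every label goes to its highest bidders and every class spends its budget (Lemma 1).

The role of $\rho$ is visible in the identity

$$
1-m=(1-\rho)(1-g_{YY})+\rho(1-f_Y). \tag{3}
$$

The first term measures damage to correct labels, and the second measures the noise left after correction. Damage can cost a whole class, whereas a remaining wrong label matters only when it is memorized. This suggests setting $\rho$ to the memorization rate.

### B. Implementation Details

The procedure needs one uncorrected fit and one convex program per cell.

1. Fit the main model to $D'$ without correction, obtaining $q$.
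2. For each clean example, compute $Z_i=1-q_{y_i}(x_i)$. Set
$$
\hat\rho=\min\Big\{1,\ \frac{1+\#\{i:Z_i\ge1/2\}}{\sum_iZ_i}\Big\}, \tag{4}
$$
with $\hat\rho=1$ if the denominator vanishes.
3. Minimize $\mathcal F_{\hat\rho}$ on the same clean set and return (2).

### C. Theoretical Analysis

We measure memorization by the fraction of wrong labels lying where the true class has lost its majority.

**Assumption 1 (Memorization rates).** There are $0<\mu_-\le\mu_+\le1$ such that, for every cell $c$ and all $j\ne y$,

$$
\mu_-E[q_j;\,h=c,Y=y]\le E[q_j;\,h=c,Y=y,Z\ge1/2]\le\mu_+E[q_j;\,h=c,Y=y].
$$

No transition matrix or independence of the noisy labels is required. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) For every $\rho\in(0,1]$, any minimizer $\hat g$ of (1) satisfies*

$$
\mathbb E_D\operatorname{err}(\hat g)\le C\Big(\frac{\rho}{\mu_-}+\frac{\mu_+}{\rho}\Big)\mathrm{OPT}+\frac{5HK}{M}.
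$$

*(ii) With the weight (4), any minimizer satisfies*

$$
\mathbb E_D\operatorname{err}(\hat g)\le C\,\frac{\mu_+}{\mu_-}\,\mathrm{OPT}+\frac{CHK}{M}.
$$

The estimation term is linear in $K$, although the meta model has $HK(K-1)$ parameters. To show that the dependence on $\rho$ is necessary, we specialize to independent noise.

**Assumption 2 (Independent votes).** Given $h=c$ and $Y=y$, the vector $q$ is the normalized histogram of $n$ independent labels drawn from row $y$ of a stochastic matrix $T^c$. Every diagonal entry equals $1-\varepsilon$, where $0<\varepsilon<1/2$.

This is the limit of many leaves, each containing $n$ examples of one class. Define

$$
e_n=\Pr\big(\mathrm{Bin}(n,\varepsilon)\ge n/2\big),\qquad \rho_n^*=e_n/\varepsilon.
$$

For $j\ne y$ we have $E[q_j\mid Z,h=c,Y=y]=ZT^c_{yj}/\varepsilon$. Hence Assumption 1 holds with

$$
\mu_-=\mu_+=E[Z;\,Z\ge1/2]/\varepsilon\in[\rho_n^*/2,\ \rho_n^*]. \tag{5}
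$$

Let $R_n(\rho)$ be the least constant such that $\operatorname{err}(g)\le R_n(\rho)\,\mathrm{OPT}$ for all population minimizers under Assumption 2. The worst case is over $K$, $H$, the class proportions and the matrices $T^c$.

**Theorem 2.** *Write $t=\rho/\rho_n^*$.*

*(i) For all $n$, $\varepsilon$ and $\rho\in(0,1]$,*

$$
\tfrac14\max\{t,1/t\}\le R_n(\rho)\le C\max\{t,1/t\}.
$$

*(ii) Fix $\varepsilon$. As $n\to\infty$ and $\rho\to0$, at any relative speed,*

$$
R_n(\rho)=(1+o(1))\max\Big\{1,\ \frac1t,\ \frac{t}{2(1-\varepsilon)}\Big\}.
$$

*(iii) If in addition $t$ stays bounded away from $0$ and $\infty$, there are two-class instances with $\mathrm{OPT}>0$ and $\operatorname{err}(g)=o(\mathrm{OPT})$.*

Thus the weights in

$$
\rho_n^*\le\rho\le2(1-\varepsilon)\rho_n^*
$$

asymptotically never lose to the oracle, and sometimes beat it by an unbounded factor. Neither endpoint can be moved outward by a constant factor. For standard MLC, part (i) and Hoeffding's inequality give

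$$
R_n(1)\ge\frac{\varepsilon}{4}\exp\big(2n(1/2-\varepsilon)^2\big).
$$

The definition of $e_c$ asks the true class to hold a majority, while uncorrected training needs only a plurality. The last theorem shows that this distinction cannot be removed.

**Theorem 3.** *Let $1/2<\varepsilon<1-1/K$. Suppose $q_Y=1-\varepsilon$ and $q_j=\varepsilon/(K-1)$ for $j\ne Y$, so that uncorrected training has zero error. For every $\rho\in(0,1]$, there is a law of $(h,Y)$ with balanced classes for which the population minimizer is unique and has accuracy at most*

$$
\frac{\varepsilon}{(K-1)(2\varepsilon-1)(1-\rho\varepsilon)}.
$$

## VI. Analysis

### A. The Effect of the Mixture Weight

Theorem 2 concerns unlimited clean data, so the benefit of the mixture there is separate from overfitting to the clean set. The appropriate weight depends on the noise and on how strongly the main model averages. At 20% noise, $\rho_5^*\approx0.29$ and $\rho_9^*\approx0.10$.

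The failure in Theorem 3 has a different cause. The most frequent class in a cell buys the labels of all absent classes, and these labels together outvote the truth. With 100 classes, 80% noise and $\rho=0.2$, the accuracy can be below 1.7%.

### B. Limitations

The theorems concern exact minimizers for models satisfying (2). They do not cover deep networks or the iterates of the dynamic barrier algorithm, and we have not tested (4) experimentally. The benchmark OPT is not the Bayes error, and it could also be approached by validating the two baselines in each cell. We use it to measure what the label correction objective itself achieves.

## VII. Conclusion

For local averaging models, the mixture upper loss removes a bias of MLC that persists with unlimited clean data. Its weight should be of the order of the memorization rate, which one uncorrected fit suffices to estimate. A natural next question is whether the same rule holds when predictions depend nonlinearly on the training labels.

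## Appendix

### A. Lemmas

In Lemmas 1 and 2, $E$ refers to any finitely supported law of $(Y,q)$, such as the empirical law within a cell. Let $\pi_y$ be its class probabilities. For a meta model with $m>0$ almost surely, define *bids* and *prices* by

$$
a_{jy}=E[u_j/m;\,Y=y],\qquad p_j=\max_ya_{jy}.
$$

For a set $A\subseteq[K]$, write $\pi(A)$ and $p(A)$ for the corresponding sums.

**Lemma 1.** *A matrix $g$ maximizes $E\log m$ if and only if $m>0$ almost surely and $g_{jy}>0$ implies $a_{jy}=p_j$. In that case,*

$$
\sum_jp_jg_{jy}=\pi_y,\qquad \sum_jp_j=1,\qquad E[m'/m]\le1, \tag{6}
$$

*where $m'$ corresponds to any other meta model $g'$. If every label has a unique highest bidder, the maximizer is unique.*

*Proof.* The uniform matrix gives $m=1/K$, so a maximizer has $m>0$. Moving a share of label $j$ from class $y$ to class $k$ changes the objective at rate $a_{jk}-a_{jy}$. This proves necessity.

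Under the stated condition, $\sum_jp_jg_{jy}=\sum_ja_{jy}g_{jy}=\pi_y$. Summing over $y$ gives $\sum_jp_j=1$, and hence $E[m'/m]=\sum_{j,y}a_{jy}g'_{jy}\le1$. Finally, $E\log m'-E\log m\le E[m'/m]-1\le0$. The last inequality is strict if $g'$ gives any share to a lower bidder. ∎

Call a label $j$ *altered* if $g_{jj}<1$, and let $S$ be the set of altered labels.

**Lemma 2.** *Every maximizer satisfies the following, where (c) and (d) require $\rho<1$.*

- *(a) $E[1-m]\le2E[1-m']$ for every $g'$.*
- *(b) $E[1-m;\,Y=y]\le1-\pi_y$ for every $y$.*
- *(c) $\sum_{j\ne y}a_{jy}\le\frac{\rho}{1-\rho}p_y$ for every $y$.*
- *(d) $\pi(S)\le p(S)\le\frac{\rho}{1-\rho}EZ$.*

*Proof.* (a) Take expectations in $2m'\le2\sqrt{m'}\le m+m'/m$ and use (6).

(b) By (6),

$$
1-\pi_y=\sum_jp_j(1-g_{jy})\ge\sum_ja_{jy}(1-g_{jy})=E[(1-m)/m;\,Y=y].
$$

The claim follows because $m\le1$.

(c) We have $\sum_{j\ne Y}u_j=\rho Z\le\rho$ and $u_Y\ge1-\rho$. The sum is therefore at most $\frac{\rho}{1-\rho}a_{yy}$.

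(d) A class in $S$ holds no share of a label outside $S$, so (6) gives $\pi(S)\le p(S)$. Each $j\in S$ has a highest bidder other than $j$. Hence

$$
p(S)\le\sum_y\sum_{j\ne y}a_{jy}=\rho E[Z/m].
$$

The identity matrix has $m'=u_Y=1-\rho Z$, so (6) yields

$$
(1-\rho)E[1/m-1]\le E[u_Y(1/m-1)]\le\rho EZ.
$$

Thus $E[Z/m]\le EZ+E[1/m-1]\le EZ/(1-\rho)$. ∎

**Lemma 3.** *For a fixed function $\varphi$ with values in $[0,1]$, both $(E\varphi-2\hat E\varphi)_+$ and $(\hat E\varphi-2E\varphi)_+$ have expectation at most $1/M$.*

*Proof.* We may assume $\theta=E\varphi>0$. Both quantities are at most $(\hat E\varphi-\theta)^2/\theta$, and the variance of $\hat E\varphi$ is at most $\theta/M$. ∎

For the next lemma, fix a cell under Assumption 2. Put $s_0=1/(2(1-\varepsilon))\in(1/2,1)$ and

$$
r_y=P(f_y\le1/2\mid Y=y),\qquad \theta_y=\frac1\varepsilon\sum_{j\ne y}T_{yj}g_{jy}.
$$

Thus $\theta_y$ is the fraction of the wrong labels of class $y$ that are repaired.

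**Lemma 4.** *Fix $\varepsilon$ and $\delta\in(0,1)$. The following hold uniformly in $K$, $T$ and $g$ as $n\to\infty$.*

- *(a) If $g_{yy}=1$, then $r_y\le e_n$.*
- *(b) If $g_{yy}=1$ and $\theta_y\ge\delta$, then $r_y\le o(1)(1-\theta_y)e_n$.*
- *(c) If $g_{yy}\ge s_0+\delta$, then $r_y=o(1)$.*

*Proof.* On class $y$ we have $f_y\ge g_{yy}(1-Z)$. This gives (a), and the law of large numbers gives (c).

For (b), condition on the number $k$ of wrong votes. Then $n(1-f_y)$ is a sum of $k$ independent variables in $[0,1]$, each with mean $1-\theta_y$. It cannot reach $n/2$ if $k<n/2$. If $n/2\le k\le(1+\delta)n/2$, its mean is at most $(1-\delta^2)n/2$ and its variance is at most $n(1-\theta_y)$. Using Chebyshev's inequality in this range and Markov's inequality for larger $k$,

$$
r_y\le(1-\theta_y)\Big[\frac{4e_n}{n\delta^4}+2\Pr\big(k>(1+\delta)n/2\big)\Big].
$$

From $n/2$ onward, consecutive binomial probabilities have ratio at most $\varepsilon/(1-\varepsilon)<1$. The last probability is therefore $o(e_n)$. ∎

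### B. Proof of Theorem 1

Fix a cell $c$ and number the classes so that class 1 is most probable there under $P$. Write $E_c[\cdot]=E[\,\cdot\,;h=c]$ and $z_c=E_cZ$, with empirical versions $\hat E_c$ and $\hat z_c$. Let $\hat b_c=\hat P(h=c,Y\ne1)$, and let $\operatorname{err}_c$ be the contribution of the cell to the error. Define

$$
\Delta_c=\sum_\varphi(E_c\varphi-2\hat E_c\varphi)_+,
$$

where $\varphi$ ranges over the $2K+1$ functions $\mathbf 1\{Y=y\}$, $q_j\mathbf 1\{Y=1\}$ and $Z$. Lemma 3 gives $\mathbb E_D\Delta_c\le(2K+1)/M$.

We show that, for every sample, every $\rho\in(0,1]$ and every minimizer,

$$
\operatorname{err}_c\le e_c+48\rho\hat z_c+2\Delta_c, \tag{7}
$$

$$
\operatorname{err}_c\le b_c+(12+4\mu_+/\rho)\hat b_c+2\Delta_c. \tag{8}
$$

If the cell contains no clean example, both follow from $P(h=c)\le\Delta_c$. Otherwise we apply Lemma 2 to its empirical conditional law.

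*Proof of (7).* Suppose $\rho\le1/3$. A point with $Y\notin S$ and $Z<1/2$ is classified correctly. By Lemma 2(d),

$$
\operatorname{err}_c\le e_c+2\hat P(h=c,Y\in S)+\Delta_c\le e_c+3\rho\hat z_c+\Delta_c.
$$

Suppose $\rho>1/3$. Lemma 2(a) with the identity matrix, together with (3), gives $\hat E_c[1-f_Y]\le2\hat z_c$. Since $|f_Y-g_{YY}|\le Z$, we obtain $\hat E_c[1-g_{YY}]\le3\hat z_c$. Markov's inequality now gives

$$
\operatorname{err}_c\le2E_c[1-f_Y]\le2E_c[1-g_{YY}]+2z_c\le16\hat z_c+2\Delta_c,
$$

which implies (7).

*Proof of (8).* The classes other than 1 contribute at most $b_c$. Since $1-f_1=\sum_jq_j(1-g_{j1})$, Lemma 2(b) and (3) give

$$
V:=E_c[1-f_1;\,Y=1]\le2\hat E_c[1-f_1;\,Y=1]+\Delta_c\le2\hat b_c/\rho+\Delta_c.
$$

We bound the contribution of class 1 in three cases.

- If $\rho>1/3$, it is at most $2V\le12\hat b_c+2\Delta_c$.
- If $\rho\le1/3$ and $1\in S$, Lemma 2(d) shows that class 1 has at most half the clean examples in the cell. Hence $P(h=c,Y=1)\le2\hat b_c+\Delta_c$.
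- If $1\notin S$, an error requires $\sum_{j\ne1}q_j(1-g_{j1})\ge1/2$, and thus $Z\ge1/2$. By Markov's inequality and Assumption 1, the contribution is at most
$$
2\sum_{j\ne1}(1-g_{j1})\,E_c[q_j;\,Y=1,Z\ge1/2]\le2\mu_+V.
$$

Each case gives (8).

*Part (i).* Summing Assumption 1 over $y$ and $j\ne y$ gives

$$
\mu_-z_c\le e_c\le2\mu_+z_c. \tag{9}
$$

Take expectations in (7) when $e_c\le b_c$ and in (8) otherwise, and sum over cells. The coefficient of OPT is at most $\max\{1+48\rho/\mu_-,\,13+4\mu_+/\rho\}$. The claim follows from $\rho/\mu_-+\mu_+/\rho\ge2$ and $2(2K+1)\le5K$.

*Part (ii).* Let $e,z,\Delta$ be the sums of $e_c,z_c,\Delta_c$ over cells. By (4), $\hat\rho\hat z\le\hat e+1/M$. Since (7) holds for every weight,

$$
\operatorname{err}(\hat g)\le97e+U,\qquad U=48(\hat e-2e)_++48/M+2\Delta. \tag{10}
$$

Lemma 3 gives $\mathbb E_DU\le CHK/M$. This settles the case $e\le1/M$.

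Otherwise, let $\mathcal G$ be the event that $|\hat e-e|\le e/2$ and $|\hat z-z|\le z/2$. Chebyshev's inequality and $e\le2z$ give $\Pr(\mathcal G^c)\le12/(Me)$. By (10), the event $\mathcal G^c$ contributes at most $CHK/M$ to the expected error.

On $\mathcal G$, (9) gives $\mu_-/3\le\hat\rho\le5e/z\le10\mu_+$. Substitute the upper bound in (7) and the lower bound in (8), and take expectations as in part (i). ∎

### C. Proof of Theorem 2

**Upper bound in (i).** The proofs of (7) and (8) apply with $\hat P=P$, in which case $\Delta_c=0$. Combine them with (5) and (9).

**Upper bound in (ii).** It suffices to treat one cell of probability one. Fix $0<\delta<(1-s_0)/2$, and put $s=s_0+\delta$ and $\lambda=\rho\varepsilon/(1-\rho)$. All asymptotic terms below are uniform over instances, and constants in $O(\delta)$ depend only on $\varepsilon$. Define

$$
I=\{y\notin S:\theta_y<\delta\},\qquad J=\{y\notin S:\theta_y\ge\delta\},\qquad B=\{y:g_{yy}<s\}\subseteq S.
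$$

The idea is that a class either keeps its own voting errors, as in $I$, or reduces them by buying other labels, as in $J$. To first order it cannot cause both kinds of error.

For $y\notin S$ we have $m\ge1-\rho$ on class $y$. Thus $a_{jy}\le\pi_y\rho T_{yj}/(1-\rho)$ for $j\ne y$, and

$$
\sum_{j\ne y}a_{jy}\le\lambda\pi_y,\qquad \sum_{j\ne y}p_jg_{jy}\le\lambda\theta_y\pi_y. \tag{11}
$$

For the remaining classes, Lemma 2(c) and (d) give

$$
\pi(S)\le\lambda,\qquad \sum_{y\in S}\sum_{j\ne y}a_{jy}\le\frac{\rho\lambda}{1-\rho}=o(\lambda). \tag{12}
$$

Summing the budget identity in (6) over $B$ and using (12), we get $\pi(B)\le s\,p(B)+o(\lambda)$.

Let $B_1$ consist of the labels $j\in B$ of which some class in $(J\cup S)\setminus\{j\}$ holds a share. Such a class bids $p_j$, so (11) and (12) give $p(B_1)\le\lambda\pi(J)+o(\lambda)$. The classes in $I$ together hold more than $1-s$ of each label in $B\setminus B_1$. By (11), $(1-s)\,p(B\setminus B_1)\le\lambda\delta$. Therefore

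$$
\pi(B)\le s\lambda\pi(J)+(O(\delta)+o(1))\lambda.
$$

By Lemma 4 and (12), the classes in $I$, $J$ and $S\setminus B$ contribute at most $e_n\pi(I)$, $o(e_n)$ and $o(\lambda)$ to the error, respectively. Since $\pi(I)+\pi(J)\le1$,

$$
\operatorname{err}(g)\le(1+O(\delta)+o(1))\max\{e_n,\ s_0\rho\varepsilon\}. \tag{13}
$$

Let class 1 be most probable and put $b=1-\pi_1$. If $b\ge e_n$, then $\mathrm{OPT}=e_n$ and (13) is the required bound.

If $b<e_n$, then $\mathrm{OPT}=b$ and $\pi_1=1-o(1)$, so $1\notin S$ eventually. Lemma 2(b) becomes

$$
\pi_1\rho\varepsilon(1-\theta_1)\le b. \tag{14}
$$

If $1\in J$, Lemma 4(b) and (14) give $\operatorname{err}(g)\le b+\pi_1r_1\le b\,(1+o(1)/t)$. If $1\in I$, then (14) gives $\rho\varepsilon\le(1+O(\delta)+o(1))b$. Substituting this and $e_n=\rho\varepsilon/t$ in (13),

$$
\operatorname{err}(g)\le(1+O(\delta)+o(1))\,b\max\{1/t,\ s_0\}.
$$

In every case, $\operatorname{err}(g)\le(1+O(\delta)+o(1))\max\{1,1/t,s_0t\}\,\mathrm{OPT}$. Letting $\delta\to0$ proves the upper bound.

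**Lower bounds.** Take one cell and two classes, and let $\omega=\pi_2/\pi_1$.

First choose $\omega=\sigma\rho\varepsilon$ with $0<\sigma<1$. Since $m\le1$ and $\rho\varepsilon<1/2$, both prices satisfy $p_j\ge a_{j1}\ge\pi_1\rho\varepsilon$. The budget of class 2 therefore forces

$$
g_{12}+g_{22}\le\sigma,\qquad\text{and so}\qquad f_2\le\sigma\max\{Z,1-Z\}. \tag{15}
$$

For $\sigma=1/2$, all of class 2 is misclassified. As $\pi_2\ge2\rho\varepsilon/5$ and $\mathrm{OPT}=\min\{e_n,\pi_2\}$, we obtain $R_n(\rho)\ge\max\{1,2t/5\}$.

For fixed $\sigma<s_0$, (15) and the law of large numbers show that a fraction $1-o(1)$ of class 2 is misclassified. When $\rho\to0$, this gives $R_n(\rho)\ge(1-o(1))\sigma t$. We may then let $\sigma\uparrow s_0$.

Next suppose $\rho\le1/2$ and choose $\lambda<\omega<1$. At the identity matrix, class $y$ bids $\pi_y$ for its own label and at most $\lambda\pi_y$ for the other. By Lemma 1, the identity is the unique optimum. Its error is $e_n$, while $\mathrm{OPT}\le\omega$. Letting $\omega\downarrow\lambda$ gives $R_n(\rho)\ge(1-\rho)/t$.

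If $\rho>1/2$, Markov's inequality gives $e_n\le2\varepsilon$, so $R_n(\rho)\ge1\ge1/(4t)$. These estimates prove the lower bounds in (i) and (ii).

**Part (iii).** Use $\omega=\sigma\rho\varepsilon$ with fixed $\sigma\in(s_0,1)$. Both $\pi_2$ and OPT are of order $e_n$. For large $n$, Lemma 2(d) gives $g_{11}=1$, and (15) gives $\theta_1=g_{21}\ge1-\sigma$. Class 1 thus holds a share of label 2, so $p_2=a_{21}\le\lambda\pi_1$. Consequently $g_{22}=\pi_2/p_2\ge\sigma(1-\rho)$. Lemma 4(b) and (c) give $r_1=o(e_n)$ and $r_2=o(1)$, and hence $\operatorname{err}(g)=o(\mathrm{OPT})$. ∎

### D. Proof of Theorem 3

Here $u_Y=\alpha:=1-\rho\varepsilon$, and $u_j=\beta:=\rho\varepsilon/(K-1)<\alpha$ for $j\ne Y$. Put

$$
L=\Big\lceil\frac{(K-1)(2\varepsilon-1)}{\varepsilon}\Big\rceil\in[1,K-1],\qquad w=\alpha+(K-1-L)\beta\le1.
$$

Choose $v\in(\beta,\alpha)$ with $v\ge\alpha-1/L$, and let $W=w+Lv$. In one cell, give class 1 probability $w/W$ and each of the classes $2,\dots,L+1$ probability $v/W$. The other classes are absent. Let $g$ keep labels $1,\dots,L+1$ and send all other labels to class 1.

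Then $m=w$ on class 1 and $m=\alpha$ on the other present classes. After multiplication by $W$, the bids are as follows:

- Class 1 bids $\alpha$ for its own label and $\beta$ for every other label.
- Each other present class bids $v>\beta$ for its own label and $v\beta/\alpha<\beta$ for every other label.
- Absent classes bid zero.

Every label is held by its unique highest bidder, so $g$ is the unique optimum by Lemma 1. On each class $y\in\{2,\dots,L+1\}$, the choice of $L$ gives

$$
f_1=\frac{(K-L)\varepsilon}{K-1}>1-\varepsilon=f_y.
$$

The accuracy is therefore at most $w/W\le1/(1+Lv)\le1/(L\alpha)$, which implies the stated bound. Taking $K$ equiprobable cells, obtained by cyclically permuting the classes, makes the overall class distribution uniform. ∎
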